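# A Short Proof of Supermodularity for Leader Selection in Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a leader-follower system with noisy links, the error variance of a follower is a diagonal entry of the inverse grounded Laplacian. Clark and Poovendran proved that, on a finite undirected graph with positive link weights, this variance is a supermodular function of the leader set. We give a short, self-contained proof of their theorem. After completing a square, the proof is a single chain of inequalities that uses the parallelogram law and the bound $\big||a|-|b|\big|\le|a-b|$. It needs no random walk, power series, derivative, or maximum principle. The same argument applies to the diagonal entries of principal inverses of any symmetric positive definite matrix with nonpositive off-diagonal entries.**

## I. Introduction

In sensor localization and formation control, agents estimate their states from noisy measurements taken relative to their neighbors. A few agents, the leaders, know their states exactly, and the accuracy of all the others depends on where the leaders are placed. In [2], the error variance of a follower was identified with its effective resistance to the leaders.

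In [1, Theorem 2], Clark and Poovendran showed that this variance is supermodular in the leader set. This is their main result, and their selection algorithms rest on it. The proof converts the variance into a resistance, converts the resistance into a commute time, and then conditions on the path of a random walk. The journal version [3] also works through commute times.

Several other proofs are known, some in the language of Gaussian fields. In [4], the result was derived from electrical flows and Thomson's principle, and in [5] from Schur complements. A further linear-algebra proof appears in [6, Theorem 8]. In [7] and [8], a matrix inverse is differentiated and the signs of its entries are used. The simplest earlier proof that we know expands the inverse in a Neumann series and counts walks. This method was applied to traces in [9] and to individual entries in [10], and a recent concise account is [11, Theorem 3.1].

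The idea closest to ours comes from potential theory. Choquet's strong subadditivity of capacity [12] can be proved by taking the pointwise maximum and minimum of two test functions [13]. The same device underlies Topkis's theorem on partial minimization over a lattice [14], and lattice arguments have been applied to quadratic programs with support constraints [15], [16]. Passing to the sum and difference of two copies of a system is also classical [17]. Our proof is a signed variant of the maximum-minimum argument. We claim neither the theorem nor that general principle as new.

The contributions of this note are the following:

- We prove the theorem of [1] directly from the matrix definition of the error, for every finite undirected graph with positive link weights. The error of a node with no path to a leader is taken to be $+\infty$.
- We choose test vectors that work whatever the signs of the optimal potentials, so that one elementary inequality finishes the proof.
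- We deduce supermodularity of the total error, both for one topology and for positively weighted sums over finitely many topologies.

Section II defines the error and writes it as a maximum. Section III proves the theorem and compares the proof with earlier ones. Section IV treats changing topologies, and Section V concludes.

TABLE I: NOTATION

| Notation | Definition |
|---|---|
| $G=(V,E)$ | Graph of agents and links |
| $C(i,j)$ | Reciprocal of the noise variance on link $(i,j)$ |
| $L$ | Weighted Laplacian |
| $S$ | Leader set |
| $L_f$, $x_f$ | Restrictions of $L$ and $x$ to $V\setminus S$ |
| $Q(x)$ | Energy $x^TLx$ |
| $\lvert x\rvert$ | Entrywise absolute value of $x$ |
| $R(S,u)$ | Error variance of node $u$ |
| $R(S)$ | Total error |

## II. Background and Preliminaries

This section fixes the model and proves the one lemma that the theorem needs.

### A. System model

Let $G=(V,E)$ be a finite undirected graph with a weight $C(i,j)>0$ on each link. Until Section IV, $G$ is connected. Its Laplacian $L$ is the symmetric matrix with quadratic form

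$$Q(x)=x^TLx=\sum_{\{i,j\}\in E}C(i,j)\,(x_i-x_j)^2. \tag{1}$$

Let $S$ be nonempty. If $x$ vanishes on $S$, then $Q(x)=x_f^TL_fx_f$. By (1), this is zero only if $x$ is constant, and hence zero. Thus $L_f$ is positive definite.

*Definition 1:* For nonempty $S$, let $R(S,u)=(L_f^{-1})_{uu}$ if $u\notin S$, and $R(S,u)=0$ if $u\in S$. Let $R(\emptyset,u)=+\infty$. The total error is $R(S)=\sum_{u\in V}R(S,u)$.

For followers and nonempty $S$, this is the definition in [1]. Its interpretations as a variance and as a resistance are not used below.

### B. The error as a maximum

Fix a node $u$ and put $F(x)=2x_u-Q(x)$. The next lemma is a standard form of Dirichlet's principle.

*Lemma 1:* For every nonempty $S\subseteq V$,

$$R(S,u)=\max\{F(x): x\in\mathbf R^V,\ x=0\text{ on }S\}. \tag{2}$$

*Proof:* Let $x$ vanish on $S$. If $u\in S$, then $F(x)=-Q(x)\le0$, with equality at $x=0$. Otherwise let $g=L_f^{-1}e_u$, where $e_u$ is the $u$-th unit vector. Completing the square gives

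$$F(x)=R(S,u)-(x_f-g)^TL_f(x_f-g)\le R(S,u),$$

with equality at $x_f=g$. ■

### C. Review of supermodular functions

*Definition 2:* A function $f:2^V\to[0,+\infty]$ is *supermodular* if, for all $A,B\subseteq V$,

$$f(A)+f(B)\le f(A\cap B)+f(A\cup B). \tag{3}$$

Sums with positive weights preserve (3). For $A\subseteq B$ and $j\notin B$, applying (3) to $A\cup\{j\}$ and $B$ gives the form used in [1],

$$f(A)-f(A\cup\{j\})\ge f(B)-f(B\cup\{j\}), \tag{4}$$

whenever the values are finite.

## III. Supermodularity – Static Network

This section proves the main theorem, draws its consequences for a fixed graph, and compares the proof with earlier ones.

### A. Case I – Error of a single node

*Theorem 1:* Let $G$ be a finite, connected, undirected graph with positive link weights. For each $u\in V$, the function $S\mapsto R(S,u)$ is nonincreasing and supermodular.

*Proof:* Enlarging $S$ shrinks the feasible set in (2), so the function is nonincreasing. If $A\cap B=\emptyset$, the right side of (3) is infinite. Otherwise, let $x$ and $y$ attain the maximum in (2) for $A$ and $B$, respectively, and set

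$$p=\frac{|x+y|+|x-y|}{2},\qquad q=\frac{|x+y|-|x-y|}{2}.$$

On $A\cap B$ both $x$ and $y$ vanish, so $p=0$ there. At each node of $A\cup B$ one of them vanishes, so $q=0$ there. Hence

$$\begin{aligned}
R(A\cap B,u)+R(A\cup B,u)&\ge F(p)+F(q)\\
&=2|x_u+y_u|-\tfrac12Q(|x+y|)-\tfrac12Q(|x-y|)\\
&\ge2(x_u+y_u)-\tfrac12Q(x+y)-\tfrac12Q(x-y)\\
&=F(x)+F(y)=R(A,u)+R(B,u).
\end{aligned}$$

The first line is Lemma 1. The second and fourth lines use the parallelogram law $Q(v)+Q(w)=\frac12Q(v+w)+\frac12Q(v-w)$, with $p+q=|x+y|$ and $p-q=|x-y|$. The third line uses $Q(|z|)\le Q(z)$, which follows from (1) and $\big||z_i|-|z_j|\big|\le|z_i-z_j|$. ■

By (4), Theorem 1 contains [1, Theorem 2]. For $A=\emptyset$, the left side of (4) is $+\infty$, so that case holds as well.

### B. Case II – Total error

*Corollary 1:* Under the assumptions of Theorem 1, $R(S)$ is nonincreasing and supermodular.

*Proof:* Sum Theorem 1 over all $u\in V$. ■

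These two properties, on nonempty sets, are all that the greedy guarantee in [7, Theorem 6.1] requires. The algorithmic bounds stated in [1] are not revisited here.

The proof of Theorem 1 uses the graph only through the positive definiteness of $L_f$ and the inequality $Q(|z|)\le Q(z)$. It therefore also gives the following known generalization [6], [10].

*Theorem 2:* Let $M$ be a real symmetric positive definite matrix indexed by $V$, with $M_{ij}\le0$ for $i\ne j$. Let $M_f$ be its principal submatrix on $V\setminus S$. For each $u$, the function of $S$ that equals $(M_f^{-1})_{uu}$ for $u\notin S$, and $0$ for $u\in S$, is nonincreasing and supermodular.

The two lines needed to adapt the proof are in the appendix.

### C. Comparison with earlier proofs

The entire argument is Lemma 1 and the chain of inequalities in Theorem 1. Simplicity is partly a matter of judgment, so we record what the nearest alternatives require.

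The walk proof [9]–[11] writes $L_f=sI-N$ with $N$ entrywise nonnegative, and bounds the spectral radius of $N$ to justify an infinite series. It then expands each power of $N$ as a sum over walks, checks that the indicator of a walk avoiding $S$ is supermodular, and passes to the limit. The proof above has no spectral estimate, enumeration, or limit.

The derivative proofs [7], [8] first need the inverse matrix to be entrywise nonnegative, and then differentiate and integrate along an interpolation. The proof above does not use the sign of any entry of an inverse.

The classical maximum-minimum argument [13], [14] can be adapted to (2), but it takes two steps. One must first arrange that $x,y\ge0$, since otherwise $\min(x,y)$ need not vanish on $A\cup B$. One then applies a lattice inequality for $Q$. Our vectors $p$ and $q$ equal $\max(x,y)$ and $\min(x,y)$ when $x,y\ge0$, but they are feasible for all signs, so the first step disappears.

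Some of the longer proofs yield more than the theorem of [1]. The results of [7] and [10] cover off-diagonal entries, and [9] covers traces for nonsymmetric M-matrices. We do not recover those extensions.

## IV. Supermodularity – Time-varying Network

Link failures can disconnect the network, so this section drops the connectivity assumption. Let $K$ be the component of $G$ that contains $u$. Define $R(S,u|G)$ by applying Definition 1 to the graph $K$ with leader set $S\cap K$. Since $L_f$ is block diagonal over the components, this equals $(L_f^{-1})_{uu}$ whenever $u\notin S$ and $L_f$ is invertible. Write $R(S|G)=\sum_uR(S,u|G)$.

*Corollary 2:* Let $G_1,\dots,G_r$ be undirected graphs on $V$ with positive link weights, not necessarily connected, and let $a_1,\dots,a_r>0$. Then each $R(S,u|G_t)$, and the sum $\sum_ta_tR(S|G_t)$, is a nonincreasing supermodular function of $S$ with values in $[0,+\infty]$.

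*Proof:* The map $S\mapsto S\cap K$ preserves inclusions, unions, and intersections. Apply Theorem 1 to each component, and sum over $u$ and $t$. ■

Taking $a_t=1/r$ gives the average error under switching. Taking $a_t$ to be the probability of $G_t$ gives the expected error under link failures. That expectation is finite only if, in every topology of positive probability, each node has a path to a leader.

## V. Conclusion

On a finite undirected network with positive link weights, the error of a node is the maximum of a concave quadratic over the vectors that vanish on the leaders. Given optimal vectors for two leader sets, replace their sum and their difference by the absolute values. The result is a feasible pair for the intersection and the union, and the total objective does not decrease. This proves the supermodularity theorem of [1].

## Appendix

*Proof of Theorem 2:* Put $Q(x)=x^TMx$. Every principal submatrix of $M$ is positive definite, so the proof of Lemma 1 applies to every $S$, including $S=\emptyset$. Moreover,

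$$Q(z)-Q(|z|)=\sum_{i\ne j}M_{ij}\,(z_iz_j-|z_iz_j|)\ge0,$$

because both factors in each term are nonpositive. The proof of Theorem 1 now applies to all pairs $A,B$, with no separate case for $A\cap B=\emptyset$. ■
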